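\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{{\bf A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RH}{R_{\mathrm H}}
\newcommand{\ed}{{\mathrm{ed}}}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{The rate-distortion function of a finite-alphabet memoryless source
under deletions equals its Hamming rate-distortion function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
\boldmath
Ziv defined the finite-state compressibility of an individual sequence under
any subadditive distance, with genetic data in mind. For distances that count
insertions and deletions this quantity, like the rate-distortion function, is
given only as a limit over long blocks. Here the limit is evaluated in several
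basic cases.

Suppose that a word of length $L$ over a fixed finite alphabet is to be
reproduced by a subsequence of length $(1-D)L$. It is shown that $L$ times the
\emph{Hamming} rate-distortion function of its letter frequencies, plus
$O(\log L)$ bits, suffices for every word. This is optimal to within
$O(\log L)$ bits for every set of letter frequencies. Hence every memoryless
source has the same rate-distortion function under deletions as under
substitutions, at every distortion level.

When the reproduction must be a supersequence instead, a different closed form
holds. It is proved at every distortion level for binary symmetric Markov
sources, and at small distortion for every first-order Markov source with
positive transition probabilities. The method also gives the sizes of optimal
covering codes to within polynomial factors, and the list-decoding capacities,
for deletions alone and for insertions alone, over every finite alphabet.

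For the full edit distance the result is weaker: the rate-distortion function
of a first-order Markov source with positive transition probabilities is
determined to within $O(D^2)$ as $D\to0$.
\end{abstract}

\section{Introduction and Summary of Results:}

Let $\bA$ be a finite alphabet of $A\ge2$ letters. For words $x,y$ over $\bA$,
write $y\preceq x$ if $y$ is a subsequence of $x$. A \emph{run} is a maximal
block of equal letters. The \emph{type} $P_x$ of $x$ is its vector of letter
frequencies. Logarithms are to base 2, $h$ is the binary entropy function, and
$[\cdot]$ is the indicator of a condition. For $0\le D\le1-1/A$ put
\[
H_A(D)=h(D)+D\log(A-1),\qquad R_0(D)=\log A-H_A(D).
\]

Three distances from a source word $x$ to a reproduction $y$ will be used.
\begin{itemize}
\item Deletions: $d^-(x,y)=|x|-|y|$ if $y\preceq x$, and $\infty$ otherwise.
\item Insertions: $d^+(x,y)=|y|-|x|$ if $x\preceq y$, and $\infty$ otherwise.
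\item Edit distance: $d^{\ed}(x,y)$ is the least number of deletions,
insertions and substitutions that turn $x$ into $y$.
\end{itemize}
Each is subadditive, that is, $d(xx',yy')\le d(x,y)+d(x',y')$. The decoder
produces only $y$ and need not know where the edits occurred.

An \emph{$(L,t)$-code} is a binary prefix code whose codewords are labelled by
reproductions, with an encoder that assigns to every $x\in\bA^L$ a codeword
whose label lies in $B_t(x)=\{y:d(x,y)\le t\}$. The length of that codeword is
denoted by $\ell(x)$. For an infinite sequence ${\bf x}=x_1x_2\ldots$ let
\[
\rho({\bf x},D)=\limsup_{L\to\infty}\ \limsup_{N\to\infty}\ \min\
\frac1{NL}\sum_{j=1}^N\ell\bigl(x_{(j-1)L+1}^{jL}\bigr),
\]
where the minimum is over $(L,\lfloor DL\rfloor)$-codes. Apart from a factor
$\log A$ and the free length of the reproduction, this is the finite-state
compressibility with distortion of Ziv \cite{Ziv}. Indeed, an $s$-state encoder
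of $L$-vectors becomes a code as above if $O(\log(sL))$ bits per vector are
spent on its two end states and its output length.

For a stationary source $\mu$, the rate-distortion function is
\[
R(D)=\lim_{L\to\infty}\frac1L\min\E\,\ell(X_1^L),
\]
with the minimum over the same codes. Since codes can be concatenated, the
limit exists, and $R$ is nonincreasing and convex. In particular it is
continuous for $D>0$. Call ${\bf x}$ \emph{typical} for $\mu$ if, for every
$L$, the frequencies of its consecutive $L$-blocks converge to their
probabilities. For such a sequence $\rho({\bf x},D)=R(D)$. The superscripts
$-$, $+$ and $\ed$ on $R$ and $\rho$ indicate the distance.

Universal lossy coding of individual sequences is studied in
\cite{Ziv,YK,Merhav}. The question here is what rate is attained when the
distance allows loss of synchronization. The usual single-letter theory does
not apply, because the number of subsequences of a given length varies
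exponentially among words of one type. To the author's knowledge, $R(D)$ had
not been evaluated for a nontrivial memoryless source under any of the three
distances.

Theorem 1 solves the deletion problem for every type and every memoryless
source. Theorem 2 solves the worst-case problem for $d^-$ and for $d^+$.
Theorem 3 treats Markov sources, and Theorem 4 treats the edit distance at
small distortion.

The first lemma is the standard greedy covering bound \cite{Lovasz}. Its
selection rule is also that of the quantizer in \cite{Ziv}. Constants in
$O(\log L)$ depend only on $A$.

\begin{lemma}
Let $Q$ be a nonnegative weight of total mass at most 1 on a finite set of
words. The words $x\in\bA^L$ with $Q(B_t(x))\ge2^{-j}$ can all be reproduced
within distance $t$ by $\lceil2^jL\ln A\rceil$ words from the support of $Q$.
Hence there is an $(L,t)$-code with
\[
\ell(x)\le\min\{-\log Q(B_t(x)),\,L\log A\}+O(\log L)
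\quad\text{for all }x\in\bA^L .
\]
\end{lemma}

\pf
By averaging over $Q$, any set of such words has a fraction at least $2^{-j}$
that is served by a single reproduction. Choose the reproduction that serves
the most, remove the words served, and repeat. After
$k=\lceil2^jL\ln A\rceil$ steps at most $A^L(1-2^{-j})^k<1$ words remain.

To encode $x$, send $j=\lceil-\log Q(B_t(x))\rceil$ and an index in the $j$-th
list. If $j>L\log A$, send a flag and $x$ itself.
\epf

The main tool is a weight on words whose sum over the subsequences of $x$ has
a product form. Attach to each letter $a$ a number $z_a$, or a square matrix
$z_a$ of a common size. For $y=y_1\ldots y_m$ let $\chi_i=1$ if $y_i$ begins a
run of $y$, and $\chi_i=0$ otherwise. Define the ordered products
\[
w(y)=\prod_{i=1}^m(z_{y_i}-\chi_i),\qquad z(x)=\prod_{i=1}^{|x|}z_{x_i}.
\]
The empty word has weight 1. In the matrix case, 1 means the identity matrix.

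\begin{lemma}
For every word $x$,
\begin{equation}\label{id}
\sum_{y\preceq x}w(y)=z(x),
\end{equation}
where each \emph{distinct} subsequence is counted once.
\end{lemma}

\pf
Call a set $K=\{k_1<\dots<k_m\}$ of positions \emph{closed} if no position
outside $K$ carries the same letter as the nearest position of $K$ to its
left. If $K$ spells $y$, this says that $k_m$ is the last occurrence of $y_m$
in $x$, and that $k_j$ is the last occurrence of $y_j$ before $k_{j+1}$. So
each subsequence is spelled by exactly one closed set, its rightmost
embedding.

Now mark an arbitrary set of positions and scan $x$ from left to right.
\emph{Keep a position if it is marked, or if its letter equals the last letter
kept.} The kept set is closed. It equals a given closed set $K$, spelling $y$,
exactly when no position outside $K$ is marked and every position of $K$ that
begins a run of $y$ is marked. The other positions of $K$ may be marked or
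not.

Expand $z(x)=\prod_i(1+(z_{x_i}-1))$ as a sum over marked sets, a marked
position contributing $z_{x_i}-1$. The marked sets that lead to $K$ contribute
$w(y)$ in total.
\epf

By M\"obius inversion, Lemma 2 is equivalent to Bj\"orner's formula for the
M\"obius function of the subword order \cite{Bjorner}. The identity is
therefore not new. Its use here rests on two observations about real numbers
$z_a\ge1$.

First, mark the positions independently, position $i$ with probability
$1-1/z_{x_i}$. The scan then outputs each subsequence $y$ with probability
$w(y)/z(x)$. This finite-state rule will serve as the test channel.

Second, put $\kappa=1+\sum_a(z_a-1)$. Then $\sum_b(z_b-[b\ne a])=\kappa$ for
every $a$, and so
\begin{equation}\label{norm}
\sum_{y\in\bA^m}w(y)=(\kappa-1)\kappa^{m-1}\le\kappa^m\qquad(m\ge1).
\end{equation}
After normalization, $w$ is thus the law of a Markov chain that favors
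repeated letters. This chain will serve as the codebook distribution.

Let $\RH(P,D)$ be the Hamming rate-distortion function, that is, the minimum
of $I(X;Y)$ over pairs of letters with $X\sim P$ and $\Pr(X\ne Y)\le D$. The
next lemma is Erokhin's formula \cite{Erokhin}, in a form that fits
(\ref{id}). Let $P_{\max}=\max_aP(a)$. For $0<\beta\le P_{\max}$ take
\begin{equation}\label{water}
z_a=\max\{1,P(a)/\beta\},\qquad
\Phi(\beta)=(1-D)\log\kappa-\sum_aP(a)\log z_a .
\end{equation}
Put $\bar P(a)=P(a)/z_a=\min\{P(a),\beta\}$. For every letter $b$,
\begin{equation}\label{sub}
\sum_a\bar P(a)\kappa^{[a=b]}\le\sum_a\bar P(a)+(\kappa-1)\beta=1,
\end{equation}
with equality if $P(b)\ge\beta$.

\begin{lemma}
For $0\le D\le1$, $\RH(P,D)=\sup_\beta\Phi(\beta)$.
\end{lemma}

\pf
By (\ref{sub}) and Gibbs' inequality, every admissible pair satisfies
\[
I(X;Y)\ge\E\log\frac{\bar P(X)\kappa^{[X=Y]}}{P(X)}\ge\Phi(\beta).
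\]
Let $0<D<1-P_{\max}$. The product $\beta\kappa$ is continuous in $\beta$,
tends to 1 as $\beta\to0$, and equals $P_{\max}$ at $\beta=P_{\max}$. Choose
$\beta$ with $\beta\kappa=1-D$. Let $\Pr(Y=b)=(z_b-1)/(\kappa-1)$ and
$\Pr(X=a|Y=b)=\bar P(a)\kappa^{[a=b]}$. Then $X\sim P$, $\Pr(X=Y)=1-D$, and
both inequalities are equalities. For $D\ge1-P_{\max}$ take $\beta=P_{\max}$,
and for $D=0$ let $\beta\to0$.
\epf

\begin{theorem}
Let $L\ge2$ and $0\le t\le L$.

(a) There is an $(L,t)$-code for $d^-$ such that, for every $x\in\bA^L$,
\[
\ell(x)\le L\,\RH(P_x,t/L)+O(\log L).
\]

(b) For every type $P$, a word of length at least $L-t$ is a subsequence of at
most a fraction $(L+1)^A\,2^{-L\RH(P,t/L)}$ of the words of type $P$ in
$\bA^L$.

(c) For every memoryless source $P$ and every $0\le D\le1$,
\[
R^-(D)=\RH(P,D).
\]
This is also the value of $\rho^-({\bf x},D)$ for every sequence typical for
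that source.
\end{theorem}

\pf
Put $m=L-t$, and use (\ref{water}) with $D=t/L$. In (a) and (b) the case $m=0$
is trivial, so let $m\ge1$.

(a) Fix $x$, let $P=P_x$, and run the random scan with the parameters
(\ref{water}). At $\beta=P_{\max}$ nothing is kept. At $\beta=1/(2L^2)$ every
letter of $x$ has $z_a\ge2L$, so all of $x$ is kept with probability at least
$1/2$. By continuity, for some $\beta$ in between, at least $m$ letters are
kept with probability exactly $1/2$. Fix this $\beta$.

A subsequence of length exactly $m$ is obtained by splicing two scans. Let $K$
and $K'$ be the kept sets of two independent scans, and put
\[
K_i=\bigl(K\cap\{1,\dots,i\}\bigr)\cup\bigl(K'\cap\{i+1,\dots,L\}\bigr),
\qquad 0\le i\le L.
\]
With probability $1/4$, $|K'|<m\le|K|$. As $i$ goes from 0 to $L$, the size
$|K_i|$ moves from $|K'|$ to $|K|$ in steps of at most 1. Hence, for some
fixed $i$,
\begin{equation}\label{splice}
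\Pr(|K_i|=m)\ge\frac1{4(L+1)} .
\end{equation}

The two parts of $K_i$ spell independent words $Y'$ and $Y''$. The first
satisfies $\Pr(Y'=y')\le w(y')/z(x_1^i)$. The second part is closed in
$x_{i+1}^L$, so it is determined by the word that it spells. Whatever letter
the second scan kept last up to time $i$, it follows that
\[
\Pr(Y''=y'')\le w^*(y'')/z(x_{i+1}^L),
\]
where $w^*$ is $w$ with its first factor $z_a-1$ replaced by $z_a$.

Round each $z_a$ up to the least $\tilde z_a\ge z_a$ of the form $(1+1/L)^j$
with an integer $j\ge1$. Let $\tilde w$ and $\tilde\kappa$ correspond to
$\tilde z$. Since $z_a\le(L+1)(\tilde z_a-1)$, we have
$w(y')w^*(y'')\le(L+1)\tilde w(y'y'')$. A word of length $m$ splits into
$y'y''$ in at most $L+1$ ways. So (\ref{splice}) gives
\[
\sum_{y\preceq x,\ |y|=m}\tilde w(y)\ge\frac{z(x)}{4(L+1)^3}.
\]
Also $\tilde z_a\le(1+1/L)z_a$ and $z_a\le\kappa$. Therefore
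$\tilde\kappa\le(1+A/L)\kappa$ and $\tilde\kappa^m\le e^A\kappa^m$.

Since $z_a\le2L^2$, the vector $\tilde z$ lies in a set of $L^{O(1)}$ vectors
that does not depend on $x$. Let $Q$ be the average of
$\tilde w/\tilde\kappa^m$ over this set, as a weight on $\bA^m$. By
(\ref{norm}) its mass is at most 1. For every $x$,
\[
Q(B_t(x))\ge L^{-O(1)}z(x)\kappa^{-m}=L^{-O(1)}2^{-L\Phi(\beta)}
\ge L^{-O(1)}2^{-L\RH(P_x,t/L)},
\]
where the last step is Lemma 3. Lemma 1 now gives (a).

(b) It suffices to consider $y$ of length $m$. Read $x\in\bA^L$ from left to
right and match $y$ greedily. When $b$ is the first unmatched letter of $y$,
give the next letter $a$ of $x$ the weight $\bar P(a)\kappa^{[a=b]}$. Once $y$
is exhausted, give it the weight $\bar P(a)$. By (\ref{sub}), the products of
these weights sum to at most 1 over $\bA^L$.

A word $x\succeq y$ of type $P$ has product
$\kappa^m\prod_i\bar P(x_i)=2^{L(\Phi(\beta)-H(P))}$. By Lemma 3 there are
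thus at most $2^{L(H(P)-\RH(P,t/L))}$ such words. The number of words of type
$P$ is at least $(L+1)^{-A}2^{LH(P)}$, which proves (b).

(c) Given its type, a memoryless word $X=X_1^L$ is uniformly distributed. By
(b), the reproduction $Y$ in any $(L,t)$-code satisfies
\[
\E\,\ell(X)\ge H(Y|P_X)\ge L\,\E\,\RH(P_X,t/L)-A\log(L+1).
\]
Part (a) matches this to within $O(\log L)$. Finally, $P_X\to P$ in
probability, and $\RH$ is bounded and continuous.
\epf

The argument for (b) treats $y$ as a rule for guessing $x$ from its past. It
is a form of the converse for source coding with feedforward \cite{WM}. The
substance of Theorem 1 is (a), which shows that this converse is tight. An
exact solution of a similar flavor is known for the Poisson process under a
queueing distortion \cite{CKS}. Parts (a) and (b) are also the two facts about
types from which the error exponent \cite{Marton} and the dispersion \cite{IK}
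are derived in the Hamming case.

Consider next the worst case over all words. Let $N^-(L,t)$ be the least
number of words of length $L-t$ such that every $x\in\bA^L$ has one of them as
a subsequence. Let $N^+(L,t)$ be the least number of words of length $L+t$
such that every $x\in\bA^L$ is a subsequence of one of them.

It is classical \cite{CS} that every word of length $n-t$ has exactly
\[
V(n,t)=\sum_{i\le t}\binom ni(A-1)^i
\]
supersequences of length $n$. For $t/n\le1-1/A$,
\begin{equation}\label{vol}
(n+1)^{-1}2^{nH_A(t/n)}\le V(n,t)\le2^{nH_A(t/n)} .
\end{equation}

\begin{theorem}
Uniformly in $t$,
\begin{align*}
\log N^-(L,t)&=L\,R_0(t/L)+O(\log L),&&0\le t\le(1-1/A)L,\\
\log N^+(L,t)&=(L+t)\,R_0\bigl(t/(L+t)\bigr)+O(\log L),&&0\le t\le(A-1)L .
\end{align*}
For larger $t$, $N^-\le A$ and $N^+=1$, respectively.
\end{theorem}

\pf
Counting gives $N^-\ge A^L/V(L,t)$. For the upper bound, the symmetric test
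channel shows that $\RH(P,D)\le R_0(D)$ for all $P$. So the code of
Theorem 1(a) uses at most $L^{O(1)}2^{LR_0(t/L)}$ reproductions, and these may
be truncated to length $L-t$.

For $N^+$ put $n=L+t$. The upper bound is Lemma 1 with $Q$ uniform on $\bA^n$,
together with (\ref{vol}). For the lower bound take all $z_a$ equal to some
$z>1$. By (\ref{norm}), $W(x)=w(x)/((\kappa-1)\kappa^{L-1})$ is a probability
distribution on $\bA^L$. By Lemma 2, for every $y\in\bA^n$,
\[
W\{x:x\preceq y\}\le\frac{\kappa}{\kappa-1}\,z^n\kappa^{-L}.
\]
Lemma 3 for the uniform distribution gives
$\sup_{z\ge1}(L\log\kappa-n\log z)=nR_0(t/n)$. Take $z$ within one bit of the
supremum and multiply it by $1+1/n$. This costs $O(1)$ bits and ensures that
$\kappa/(\kappa-1)\le n+1$. Hence
\begin{equation}\label{ball}
W\{x:x\preceq y\}\le O(n)\,2^{-nR_0(t/n)}\quad\text{for all }y\in\bA^n,
\end{equation}
and the lower bound follows.

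For larger $t$, use the $A$ constant words in the first case, and one word
that cycles through the alphabet in the second.
\epf

Thus subsequences meet the sphere-covering bound to within a polynomial
factor, at every radius. The orders of $N^-$ and $N^+$ for \emph{fixed} $t$
were found by Lenz, Rashtchian, Siegel and Yaakobi \cite{LRSY}, who call these
insertion-covering and deletion-covering codes, respectively.

Theorem 2 has a consequence for channel coding. The \emph{list-decoding
capacity} for a fraction $D$ of deletions is the supremum of the rates of
codes in $\bA^L$, as $L\to\infty$, in which any received word can arise from
at most $2^{o(L)}$ codewords by $\lfloor DL\rfloor$ deletions. The definition
for insertions is the same.

\begin{corollary}
The list-decoding capacity is $R_0(D)$ for a fraction $D\le1-1/A$ of
deletions, and $(1+D)R_0(D/(1+D))$ for a fraction $D\le A-1$ of insertions.
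Moreover, a code that corrects $t\le(1-1/A)L$ deletions has at most
$L^{O(1)}A^L/V(L,t)$ words, which is the Hamming bound up to a polynomial
factor.
\end{corollary}

\pf
A code with lists of size at most $\lambda$ has at most $\lambda N^-(L,t)$
words for deletions, and at most $\lambda N^+(L,t)$ words for insertions. This
gives the upper bounds. The last statement is the case $\lambda=1$.

Conversely, draw codewords independently at a rate $\gamma$ below the claimed
capacity. Use the uniform distribution for deletions and $W$ for insertions.
By (\ref{vol}) and (\ref{ball}), a given received word is compatible with
$\lambda$ of the draws with probability at most
$2^{-\lambda(\gamma L-O(\log L))}$. There are at most $A^{AL}$ received words,
so $\lambda=O(1/\gamma)$ suffices. Discarding repeated draws costs at most a
factor $\lambda$.
\epf

The achievability for deletions and the converse for insertions are due to
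Haeupler, Shahrasbi and Sudan \cite{HSS}; the opposite bounds there and in
\cite{HS} do not match them. A 2026 preprint of Con, Doron and Ribeiro, cited
here from memory, obtains the binary insertion capacity with Markov codebooks,
and the binary deletion capacity up to $o(D)$ as $D\to0$. No priority is
claimed for those cases. For deletion-correcting codes, the rate bound
$R_0(D)$ is below the Elias-type bound $R_0(D)/(1-D)$ of Yasunaga
\cite{Yasunaga}.

From now on the source $\mu$ is a stationary first-order Markov chain. Its
transition matrix is $S$, with $p=\min_{a,b}S_{ab}>0$. Its stationary row
vector is $\pi$, its entropy rate is $H$, and $\nu=\Pr(X_1\ne X_2)$ is its
density of runs. Constants may now depend on $S$. The chain is called
\emph{symmetric} if $S_{ab}=\nu/(A-1)$ for all $a\ne b$. Put
\[
g(j,t)=(j+t)\,h\Bigl(\frac t{j+t}\Bigr)
=\inf_{z>1}\bigl\{(j+t)\log z-j\log(z-1)\bigr\}.
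\]
For $j,t>0$ the infimum is attained at $z=1+j/t$.

\begin{lemma}
A word of length $m+t$ has at most $2^{g(j,t)}$ distinct subsequences of
length $m$ with at most $j$ runs.
\end{lemma}

\pf
Take all $z_a=z>1$ in Lemma 2. Each such subsequence has weight at least
$z^m(1-1/z)^j$, and the total weight is $z^{m+t}$.
\epf

Write $S=S^{d}+S^{o}$ for the diagonal and off-diagonal parts of $S$. For
$D>0$ define, whenever the inverse exists,
\begin{equation}\label{T}
z=1+\frac\nu D,\qquad
T=z\Bigl(I-\Bigl(I+\frac{S^{o}}{z-1}\Bigr)^{-1}
\Bigl(I-\frac{S^{d}}z\Bigr)\Bigr).
\end{equation}

\begin{theorem}
Let $\mu$ be a first-order Markov source with positive transition
probabilities.

(a) For all $D>0$,
\[
R^+(D)\ge H-(\nu+D)\,h\Bigl(\frac D{\nu+D}\Bigr),
\]
with equality whenever $T$ exists and has no negative entry. This is the case
for all sufficiently small $D$, and, for a symmetric chain, for all
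$D\le(A-1)(1-\nu)$. For a binary symmetric chain this is the whole range in
which $R^+$ is positive.

(b) For $0<D\le1-1/A$,
\[
R^-(D)\ge H-H_A(D),
\]
with equality for $D\le(A-1)p^2/5$. For a binary symmetric chain with
$\nu\ge1/2$, equality holds for all $D\le1-\nu$, which is the whole range in
which $R^-$ is positive.
\end{theorem}

\pf
\emph{Lower bounds.} Fix $\gamma>0$. With probability tending to 1, $X=X_1^L$
has at most $(\nu+\gamma)L$ runs. If each reproduction serves at most
$2^{L\Gamma}$ such words, then
\begin{equation}\label{conv}
\E\,\ell(X)\ge H(X)-H(X|Y)\ge L(H-\Gamma-o(1)).
\end{equation}
For $d^+$, Lemma 4 gives $\Gamma=g(\nu+\gamma,D)$. For $d^-$, (\ref{vol})
gives $\Gamma=H_A(D)$. Let $\gamma\to0$.

\emph{Equality in (a).} By (\ref{T}),
\begin{equation}\label{U}
(I-T/z)^{-1}=(I-S^{d}/z)^{-1}\bigl(I+S^{o}/(z-1)\bigr).
\end{equation}
This matrix is positive, and each of its rows sums to $z/(z-1)$. So the rows
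of $T$ sum to 1. If $T\ge0$, it is therefore an irreducible stochastic matrix.

Let $Y_1,Y_2,\ldots$ be the chain with matrix $T$, started from a fixed letter
$Y_0=x_0$, and embed $x\in\bA^L$ in it greedily. The waiting times
$\tau_1,\dots,\tau_L$ are independent, and $\tau_i$ is distributed as the
first positive time at which the chain reaches $x_i$ from $x_{i-1}$.

For $\zeta>1$ let $U=U(\zeta)=(I-T/\zeta)^{-1}$. Splitting paths at the first
visit to $b$ shows that the waiting time from $a$ to $b$ has the transform
\[
G_{ab}(\zeta)=\E\,\zeta^{-\tau}=\frac{U_{ab}-[a=b]}{U_{bb}} .
\]
Define
\[
S_{ab}(\zeta)=(\zeta-[a\ne b])\,G_{ab}(\zeta)\,\frac{U_{bb}}{U_{aa}} .
\]
The rows of $U$ sum to $\zeta/(\zeta-1)$, so
\[
\sum_bS_{ab}(\zeta)
=\frac{\zeta(U_{aa}-1)+\zeta-(\zeta-1)U_{aa}}{U_{aa}}=1 .
\]
Thus $S(\zeta)$ is stochastic for every $\zeta>1$, and (\ref{U}) gives
$S(z)=S$. By stationarity the factors $U_{bb}/U_{aa}$ cancel on average, and
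\[
\Lambda(\zeta):=\sum_{a,b}\pi_aS_{ab}\log G_{ab}(\zeta)
=\sum_{a,b}\pi_aS_{ab}\log S_{ab}(\zeta)-(1-\nu)\log\zeta-\nu\log(\zeta-1).
\]
By Gibbs' inequality the sum on the right is largest at $\zeta=z$. There it
equals $-H$ and its derivative vanishes. Consequently
\begin{equation}\label{Lam}
\Lambda(z)+(1+D)\log z=-H+g(\nu,D),\qquad
-\frac{d\Lambda}{d\log\zeta}\Big|_{\zeta=z}=1+\frac\nu{z-1}=1+D .
\end{equation}

Tilt the law of each $\tau_i$ by $z^{-\tau_i}$. The tilted variables are
independent and have bounded variances. Suppose that the pair frequencies of
$x$ are $\pi_aS_{ab}+o(1)$, as holds with probability tending to 1. By
(\ref{Lam}) the tilted sum then has mean $(1+D+o(1))L$. By Chebyshev's
inequality, for large $L$ it lies within $\gamma L$ of $(1+D)L$ with
probability at least $1/2$. Undoing the tilt,
\[
\Pr\Bigl(\sum_i\tau_i\le(1+D+\gamma)L\Bigr)
\ge\frac12\,z^{(1+D-\gamma)L}\prod_iG_{x_{i-1}x_i}(z)
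=2^{-L(H-g(\nu,D)+\gamma\log z+o(1))}.
\]
Apply Lemma 1 to the law of the first $\lfloor(1+D+\gamma)L\rfloor$ letters of
$Y$. This gives $R^+(D+\gamma)\le H-g(\nu,D)+\gamma\log z$. Equality follows
by continuity as $\gamma\to0$.

As $D\to0$, (\ref{T}) gives $T\to S$, so $T$ is positive for small $D$. For a
symmetric chain and $D<A-1$, the matrix $T$ acts on vectors of sum zero as
multiplication by $1-\nu A/(A-1-D)$. Hence $T_{ab}=\nu/(A-1-D)$ for $a\ne b$,
and the diagonal is nonnegative exactly when $D\le(A-1)(1-\nu)$. For $A=2$ the
formula vanishes at $D=1-\nu$.

\emph{Equality in (b).} By continuity we may assume $D<1-1/A$. Put
$\epsilon=D/(A-1)$. Let $M_a$ be $S$ with all columns except column $a$
replaced by zero, so that $\mu(x)=\pi M_{x_1}\cdots M_{x_L}{\bf1}$. Lemma 2
with the matrices $z_a=M_a/\epsilon$ gives
\begin{equation}\label{q}
\mu(x)=\sum_{y\preceq x}q(y)\,\epsilon^{L-|y|},\qquad
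q(y)=\pi\prod_{i=1}^{|y|}(M_{y_i}-\epsilon\chi_iI)\,{\bf1}.
\end{equation}
Summing over the letters of $y$ from last to first shows that
$\sum_{|y|=m}q(y)=(1-A\epsilon)(1-D)^{m-1}\le(1-D)^m$ for $m\ge1$.

Assume for the moment that $q\ge0$. Then (\ref{q}) defines a joint law of
$(x,y)$ whose first marginal is $\mu$. Under it, $L-|y|=t$ with probability at
most $(1-D)^{L-t}\epsilon^tV(L,t)$. This is exponentially small when
$|t-DL|>\gamma L$. For $t/L\le1-1/A$ that follows from (\ref{vol}), and for
larger $t$ from $V\le A^L$ and $\epsilon<1-D$.

So, with probability tending to 1 over $x$, the terms with
$|t-DL|\le\gamma L$ make up at least half of $\mu(x)$. For these terms
$(1-D)^{L-t}\epsilon^t=2^{-L(H_A(D)+O(\gamma))}$. The weight
$Q(y)=q(y)(1-D)^{-|y|}/(L+1)$ on words of length at most $L$ has mass at most
1, and for such $x$,
\[
Q\bigl(B_{(D+\gamma)L}(x)\bigr)\ge\frac{\mu(x)}{2(L+1)}\,
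2^{L(H_A(D)-O(\gamma))}.
\]
Lemma 1 gives $R^-(D+\gamma)\le H-H_A(D)+O(\gamma)$. Let $\gamma\to0$.

It remains to prove that $q\ge0$. Let $v$ be the row vector obtained by
multiplying $\pi$ by an initial part of the product in (\ref{q}). A further
letter $b$ replaces $v$ by $(vS)_b\,{\bf e}_b-\epsilon\chi v$, where
${\bf e}_b$ is the unit vector and $\chi\in\{0,1\}$.

Let $\epsilon\le p^2/5$. We claim that $v=\alpha(\xi+\eta)$, where $\alpha>0$,
$\xi$ is a probability vector and $\|\eta\|_1\le p/2$. This holds for $v=\pi$.
If it holds for $v$, then $(vS)_b\ge\alpha p/2$, and since $p\le1/2$,
\[
\|\epsilon\chi v\|_1\le\tfrac54\,\epsilon\alpha\le\tfrac p2\,(vS)_b .
\]
So it holds for the next vector, with $\xi={\bf e}_b$. Hence $v{\bf1}>0$.

For a binary symmetric chain with $\nu\ge1/2$ and $\epsilon=D\le1-\nu$, put
$\sigma=(1-\nu)/\nu\le1$. Let $u$ be the entry of $v$ at the last letter read,
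and $-u'$ the other entry. After one letter
$(u,u')=((1-\epsilon)/2,\epsilon/2)$, so $0\le u'\le\sigma u$. A repeated
letter and a changed letter lead, respectively, to
\[
\bigl((1-\nu)u-\nu u',\ 0\bigr)\qquad\text{and}\qquad
\bigl(\nu u-(1-\nu-\epsilon)u',\ \epsilon u\bigr).
\]
Both maps preserve $0\le u'\le\sigma u$, the second because
$(1-\nu-\epsilon)(1-\sigma^2)\ge0$. Hence $v{\bf1}=u-u'\ge0$.
\epf

Part (b) is the analogue for deletions of Gray's theorem \cite{Gray} on the
tightness of the Shannon lower bound at small Hamming distortion. For the
binary symmetric Markov source, Gray's formula stops at a critical distortion.
Part (a) covers the entire curve of that source.

The two one-sided distances also differ in which sequences are hardest. By
Theorems 1 and 2, for $D\le1-1/A$ every individual sequence satisfies
$\rho^-({\bf x},D)\le R_0(D)$, with equality for normal sequences. For
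$0<D<A-1$, Theorem 2 gives $\rho^+({\bf x},D)\le(1+D)R_0(D/(1+D))$.
Substitution in Theorem 3(a) shows that equality holds for sequences typical
for the symmetric chain with $\nu=(A-1-D)/A$, although these are losslessly
compressible. For example, take $A=2$ and $D=1/2$. A normal sequence has
$\rho^+=0$, while a typical sequence with $\nu=1/4$ needs
$\frac32(1-h(1/3))\approx0.12$ bits per letter.

Finally, consider the edit distance. No closed form is obtained in this case,
but the rate is determined up to a quadratic error.

\begin{theorem}
For a first-order Markov source with positive transition probabilities, as
$D\to0$,
\[
R^{\ed}(D)=H-D\log\frac{e\,c}D+O(D^2),\qquad c=2(A-1)+\nu .
\]
If only insertions and deletions are allowed, the same holds with $c=A-1+\nu$.
\end{theorem}

\pf
The proof is given with substitutions. For the second statement, omit them
throughout.

\emph{Lower bound.} Fix $y$. Let $x\in\bA^L$ have at most $(\nu+\gamma)L$ runs
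and satisfy $d^{\ed}(x,y)\le DL$. Then $x$ is obtained from $y$ by deleting
$t_1$ letters, then substituting $t_2$ letters, and then inserting $t_3$
letters, with $t=t_1+t_2+t_3\le DL$.

The word left after the deletions has at most $j=(\nu+\gamma)L+2t_2$ runs. By
Lemma 4 there are at most $2^{g(j,t_1)}\le(e(j+t_1)/t_1)^{t_1}$ choices for
it. Each of the other two steps has at most
$V(L,t_i)\le(e(A-1)L/t_i)^{t_i}$ outcomes. By the log-sum inequality the
product of the three bounds is at most $(e(c+\gamma+2D)L/t)^t$, which
increases with $t$ for $t\le DL$. There are $O(L^3)$ triples $(t_1,t_2,t_3)$.
So (\ref{conv}) gives, as $\gamma\to0$,
\begin{equation}\label{edlow}
R^{\ed}(D)\ge H-D\log\frac{e(c+2D)}D .
\end{equation}

\emph{Upper bound.} At an interior position $i$ of $x$ consider the following
edits:
\begin{itemize}
\item replace $x_i$ by a letter $a\ne x_i$;
\item insert a letter $a\ne x_i$ before $x_i$;
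\item delete $x_i$, provided that $x_{i+1}\ne x_i$.
\end{itemize}
Each edit $f$ gives a word that first differs from $x$ at position $i$. It
multiplies $\mu(x)$ by a factor $r_f\le p^{-2}$, equal in the three cases to
\[
\frac{S_{x_{i-1}a}S_{ax_{i+1}}}{S_{x_{i-1}x_i}S_{x_ix_{i+1}}},\qquad
\frac{S_{x_{i-1}a}S_{ax_i}}{S_{x_{i-1}x_i}},\qquad
\frac{S_{x_{i-1}x_{i+1}}}{S_{x_{i-1}x_i}S_{x_ix_{i+1}}}.
\]
On averaging over $\mu$ the denominators cancel. The expected sums of $r_f$
over the three kinds of edit at $i$ are thus $A-1$, $\nu$ and $A-1$. Their
total is $c$.

Let $k_i$ be the least $k$ for which the three subwords of length $k$ that
start at $i$, $i+1$ and $i+2$ are pairwise distinct. Equality of two of them
forces period 1 or 2, so $\Pr(k_i>k)\le3(1-p)^k$. Allow edits at $i$ only if
the interval $I_i=\{i-1,\dots,i+k_i+1\}$ lies in $\{1,\dots,L\}$. The expected
number of excluded positions is $O(1)$. Two distinct allowed edits
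\emph{conflict} if their intervals meet. Since $\E\,k_i=O(1)$, the expected
number of conflicting pairs is $O(L)$.

A set $F$ of allowed edits without conflicts produces a word $y$ with
\[
d^{\ed}(x,y)\le|F|,\qquad \mu(y)=\mu(x)\prod_{f\in F}r_f .
\]
Given $x$, the word $y$ determines $F$. The first mismatch locates the first
edit, say at $i$. The $k_i$ letters of $y$ after position $i$ form the subword
of $x$ that starts at $i+1$, $i$ or $i+2$, according to the kind of edit.
These letters identify the kind, and $y_i$ identifies the new letter, if any.
Undo this edit and continue.

For small $\epsilon>0$ put $a_f=\epsilon r_f$ and
$Z(x)=\sum_F\prod_{f\in F}a_f$, the sum being over sets without conflicts.
Select the allowed edits independently with probabilities $a_f/(1+a_f)$. The
absence of a given conflicting pair is a decreasing event. By Harris'
inequality \cite{Harris}, decreasing events of independent variables are
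positively correlated, so
\[
Z(x)=\prod_f(1+a_f)\cdot\Pr(\text{no conflict})
\ge\prod_f(1+a_f)\prod_{\{f,f'\}\text{ in conflict}}(1-a_fa_{f'}).
\]
Hence there are constants $C,\epsilon_0>0$, which may be chosen with
$C\epsilon_0\le c/4$ and $\epsilon_0<1$, such that
\begin{equation}\label{Z}
\E\ln Z(X)\ge L(c\epsilon-C\epsilon^2)-O(1),\qquad0<\epsilon\le\epsilon_0 .
\end{equation}

Let $Q(y)=\mu(y)/(2L)$ for $1\le|y|\le2L$. For each $x$ some $t=t(x)\le L$
satisfies
\[
\epsilon^t\,Q(B_t(x))\ge\frac{\mu(x)Z(x)}{2L(L+1)}.
\]
Send $t(x)$ and then use the $(L,t)$-code of Lemma 1. This gives
\[
\E\bigl(\ell(X)+t(X)\log(1/\epsilon)\bigr)\le H(X)-\E\log Z(X)+O(\log L).
\]
Concatenate many such blocks. By the ergodic theorem their distortion per
letter exceeds $\E\,t(X)/L+\gamma$ with vanishing probability, and in that
event the input can be sent exactly. Letting $\gamma\to0$ and $L\to\infty$, we
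obtain from (\ref{Z})
\[
J(\epsilon):=\inf_{D'>0}\Bigl\{R^{\ed}(D')+D'\log\frac1\epsilon\Bigr\}
\le H-(c\epsilon-C\epsilon^2)\log e,\qquad0<\epsilon\le\epsilon_0 .
\]

Since $R^{\ed}$ is convex and nonincreasing, for each $D>0$ there is
$\epsilon\in(0,1]$ with $R^{\ed}(D)=J(\epsilon)-D\log(1/\epsilon)$. If
$\epsilon>\epsilon_0$, then $R^{\ed}(D)\le J(\epsilon_0)<H$, which contradicts
(\ref{edlow}) for small $D$. Therefore
\[
(R^{\ed}(D)-H)\ln2\le\max_{0<\epsilon\le\epsilon_0}
\{D\ln\epsilon-c\epsilon+C\epsilon^2\}.
\]
The function in braces decreases for $2D/c<\epsilon\le\epsilon_0$. For
$\epsilon\le2D/c$ it is at most $D\ln(D/(ec))+4CD^2/c^2$. Together with
(\ref{edlow}), this proves Theorem 4.
\epf

Theorem 4 is a source-coding counterpart of the expansion of the capacity of
the deletion channel for rare deletions \cite{KM}. It evaluates, to within
$O(D^2)$, the finite-state compressibility under edit distance of every
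sequence that is typical for such a source. The exact value of $R^{\ed}(D)$ at
a fixed $D$ is not determined here. Neither are $R^-$ and $R^+$ outside the
ranges stated in Theorems 1 and 3.

\end{document}
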